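\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Rb}{\bar R}

\title{A Single Growth Estimate Yields the Generalization Error\\ of Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The learning curves of kernel regression are well described by a formula that Canatar, Bordelon and Pehlevan obtained from the replica method and a Gaussian approximation. Existing proofs of this formula pass through a substantial amount of random matrix theory. Here, we give a short proof that uses only rank-one updates and a martingale moment inequality. We insert the training samples one at a time and show that each insertion multiplies the squared length of every vector by nearly the same factor on average. The product of these factors telescopes to the overfitting factor of the formula. The argument allows arbitrary spectra, targets outside the reproducing kernel Hilbert space, label noise and a broad class of non-Gaussian features. Its error bound is multiplicative and uniform down to zero ridge.
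\end{abstract}

\section*{Introduction}

How many samples does a kernel machine need to learn a given function? Canatar, Bordelon and Pehlevan \cite{CBP}, building on \cite{Sollich,BCP}, answered this question with an explicit formula involving the kernel eigenvalues, the coefficients of the target and the noise level. Their accounts of spectral bias, task-model alignment and multiple descent all rest on this formula. They derived it in a large-sample limit with the replica method, treating the kernel eigenfunctions at a random input as Gaussian variables.

The formula has since been proved under several sets of hypotheses \cite{Jacot,Hastie,CM,MS,Cheng,SD}. These proofs share a difficulty: the generalization error is quadratic in the resolvent of the sample covariance. One first finds a deterministic approximation to the resolvent, and then either differentiates that approximation or develops a second one for quadratic expressions. Small ridge parameters cause further trouble, since the estimates involve the norm of the resolvent. A much shorter derivation is given in \cite{Simon}, but it is not rigorous.

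In this paper, we follow the squared error directly. We start from a deterministic regression problem and exchange its population data for real samples, one at a time. This kind of interpolation is due to Cheng and Montanari \cite{CM}. Our observation is that three scalars, one of which is the error itself, obey a closed system along the way, and that a common factor makes all three nearly martingales. One lemma and one stopping time then show that the error concentrates at the predicted value. A crude moment bound extends the conclusion to the average over datasets.

\section*{Results}

\subsection*{Generalization Error of Kernel Regression}

We observe $P$ independent samples $(\x^\mu,y^\mu)$, with $\x^\mu\sim p$ and $y^\mu=\bar f(\x^\mu)+\epsilon^\mu$. The noise is i.i.d., independent of the inputs, and has mean zero and variance $\sigma^2$. The kernel and the target have expansions
\[
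K(\x,\x')=\sum_\rho\eta_\rho\phi_\rho(\x)\phi_\rho(\x'),\qquad
\bar f=\sum_\rho a_\rho\phi_\rho ,
\]
where the $\phi_\rho$ are orthonormal in $L^2(p)$, $\eta_\rho\ge0$, $0<\sum_\rho\eta_\rho<\infty$ and $\sum_\rho a_\rho^2<\infty$. There may be infinitely many modes, and $\eta_1$ denotes the largest eigenvalue. Modes with $\eta_\rho=0$ carry the part of the target that the kernel cannot express. With $\mathcal H$ the reproducing kernel Hilbert space of $K$, the estimator and its test error are
\[
f^*=\argmin_{f\in\mathcal H}\ \sum_{\mu=1}^P\big(f(\x^\mu)-y^\mu\big)^2+\lambda\|f\|_{\mathcal H}^2,
\qquad R=\|f^*-\bar f\|_{L^2(p)}^2+\sigma^2 .
\]
Brackets denote expectations, and the generalization error is $E_g=\av R-\sigma^2$. For $\lambda>0$, define $\kappa>0$, $\gamma\in(0,1)$ and $\Rb$ by
\begin{equation}\label{eq:formula}
\kappa=\lambda+\sum_\rho\frac{\kappa\eta_\rho}{\kappa+P\eta_\rho},\qquad
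\gamma=\sum_\rho\frac{P\eta_\rho^2}{(\kappa+P\eta_\rho)^2},\qquad
\Rb=\frac1{1-\gamma}\bigg(\sigma^2+\sum_\rho\frac{\kappa^2a_\rho^2}{(\kappa+P\eta_\rho)^2}\bigg).
\end{equation}
We also write $\ell_\rho=P\eta_\rho/(\kappa+P\eta_\rho)$. At $\lambda=0$, each of $f^*,\kappa,\gamma,\ell_\rho,\Rb$ means its limit as $\lambda\downarrow0$. The main result of \cite{CBP}, Eq.~(4) there, is that $E_g$ is given by $\Rb-\sigma^2$ for large $P$. In their notation $a_\rho^2=\eta_\rho\bar w_\rho^2$.

Collect the eigenfunctions and the noise in one random vector $z=\big((\phi_\rho(\x))_\rho,\ \epsilon/\sigma\big)$, omitting the last coordinate if $\sigma=0$. Then $\av{zz^\top}=I$. The approximation made in \cite{CBP} is the \emph{Gaussian model}: the coordinates of $z$ are independent standard normal variables, except that one eigenfunction may be the constant $1$. We work under a weaker hypothesis. Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We assume that there are $\beta\in[0,\frac12)$ and constants $c_q$ such that, for all $q\geq2$,
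\begin{equation}\label{eq:M}
\|v\cdot z\|_q\le c_q|v|,\qquad \|z^\top Az-\Tr A\|_q\le c_qP^\beta\|A\|_F .
\end{equation}
Here $v$ is any finitely supported vector, and $A$ is any positive semidefinite matrix supported on finitely many modes with $\eta_\rho>0$.

Condition \eqref{eq:M} holds with $\beta=0$ for independent centered coordinates with uniformly bounded moments of each order \cite[Lemma B.26]{BS}. A constant coordinate adds only a linear form to $z^\top Az-\Tr A$, so the Gaussian model is included. Positive $\beta$ admits strongly dependent features. For example, for spherical harmonics of degree at most $L$ in dimension $D$, with $P\asymp D^L$, the bounds recorded in \cite[Section 1.3]{MS} give $\beta=\frac12-\frac1{2L}$.

\begin{theorem}
Assume \eqref{eq:M}. Let $P\ge200$, $\lambda\ge0$ and $\gamma<1$, and put
\[
\omega=\frac{P^{-1/4}+P^{\beta-1/2}\log P}{(1-\gamma)^2}.
\]
\textup{(a) Typical datasets.} For all $q\ge2$ and $0<t\le1$,
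\[
\Pr\big(|R-\Rb|>t\Rb\big)\le C(\omega/t)^q .
\]
\textup{(b) Dataset averages.} Fix $r>0$ and suppose that $\omega\le P^{-1/r}$. Suppose also that either the Gaussian model holds or $\eta_1\le P^r\lambda$. Then
\[
\big|E_g-(\Rb-\sigma^2)\big|\le\av{|R-\Rb|}\le C\omega\Rb,
\qquad
\Big\|\av{f^*}-\sum_\rho\ell_\rho a_\rho\phi_\rho\Big\|_{L^2(p)}^2\le C\omega\Rb .
\]
The constant $C$ depends only on $\beta$, on the constants in \eqref{eq:M}, and on $q$ in \textup{(a)} or $r$ in \textup{(b)}.
\end{theorem}

The spectrum, target, noise and ridge may all vary with $P$. In the Gaussian model, the formula therefore holds along every sequence of problems for which $1/(1-\gamma)$ stays bounded, or even grows like $P^s$ with $s<1/8$. Part (a) is the self-averaging assumed in the replica calculation. The last estimate identifies the mean estimator, and hence the bias-variance decomposition of \cite{CBP}. Since $f^*$ is linear in the labels, $E_g$ and $\av{f^*}$ depend on the noise only through its mean and covariance. The conclusions about these two quantities thus hold for any centered noise with covariance $\sigma^2I$ that is independent of the inputs.

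A constant eigenfunction enters \eqref{eq:formula} like any other mode. This agrees with Eq.~(4) of \cite{CBP}, and replaces the separate constant-mode term in their Supplementary Equation 53.

\subsection*{Origin of the Overfitting Factor}

We describe the mechanism informally here and prove it in Methods. Choose units in which $\kappa=1$. At time $n$, consider regression on $n$ real samples together with $P-n$ copies of the population loss, suitably weighted. Let $e_n$ be the error vector, let $H_n$ be the inverse Hessian of the objective, and put $g_n=\|H_n\|_F^2$. At the two ends,
\[
|e_0|^2=(1-\gamma)\Rb,\qquad g_0=\gamma/P,\qquad |e_P|^2=R .
\]
One exchange multiplies both $e_n$ and $H_n$ by the same random matrix. As long as $\lambda+\Tr H_n\approx1$, which at $n=0$ is the equation for $\kappa$, this matrix multiplies the squared length of \emph{every} vector by $1+g_n$ on average. Applied to the columns of $H_n$, this gives $g_{n+1}\approx g_n+g_n^2$, so $1/g_n$ drops by one at each step. Applied to $e_n$, it shows that $|e_n|^2$ grows in proportion to $g_n$. Therefore
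\[
\frac{|e_P|^2}{|e_0|^2}\approx\frac{g_P}{g_0}\approx\frac{P/\gamma}{P/\gamma-P}=\frac1{1-\gamma}.
\]

\subsection*{Band-Limited and Rotation Invariant Spectra}

From \eqref{eq:formula}, $1-\gamma\ge\lambda/\kappa\ge\lambda/(\lambda+\sum_\rho\eta_\rho)$. The condition on $\gamma$ is thus automatic for a fixed positive ridge and kernels of bounded trace.

It also holds in the two solvable limits of \cite{CBP}. Take $N$ eigenvalues equal to $1/N$, a target of unit norm in their span, and $\alpha=P/N$. Then
\[
\gamma=\frac{\alpha}{(\kappa+\alpha)^2},\qquad
\Rb-\sigma^2=\frac{\kappa^2+\sigma^2\alpha}{(\kappa+\alpha)^2-\alpha}.
\]
At $\lambda=0$ we have $\gamma=\min(\alpha,1/\alpha)$. In the Gaussian model, the theorem therefore gives the entire learning curve, on both sides of the interpolation threshold. Only the singular point $(\alpha,\lambda)=(1,0)$ is excluded. In each learning stage of a rotation invariant spectrum, $\gamma$ converges to the same function with $\lambda$ replaced by the effective ridge of that stage, and the same conclusion applies.

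\subsection*{Why Hypotheses Are Needed}

The formula is described in \cite{CBP} as applying to any kernel and data distribution. Without the Gaussian approximation or a substitute such as \eqref{eq:M}, this is false. Let $p$ be uniform on $N$ points, and take $K(\x,\x')=\mathbf 1\{\x=\x'\}$, $\bar f=1$ and $\lambda=\sigma=0$. All $N$ eigenvalues equal $1/N$, so the formula gives $1-\alpha$ for $\alpha<1$. However, $f^*$ equals $1$ at sampled points and $0$ elsewhere, so $E_g=(1-1/N)^P\to e^{-\alpha}$.

Some distance from $\gamma=1$ is also needed. Take the Gaussian model with $N=P+1$ equal eigenvalues, $\lambda=0$ and $\sigma>0$. Then $\Rb$ is finite, but $E_g$ is infinite, because the inverse of the Wishart Gram matrix has infinite expected trace.

\section*{Discussion}

We proved the learning curve formula by following three scalars along one interpolation. The proof of part (a) uses no deterministic equivalent, complex analysis, differentiation of an approximation or bound on a smallest sample eigenvalue. It handles signal, noise and inexpressible components together. Its constants do not involve $\lambda$, so both ridgeless regimes follow by taking a limit.

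Several ingredients come from earlier work. Sollich \cite{Sollich} used the rank-one update of the posterior covariance to derive approximate learning curves. Cheng and Montanari \cite{CM} introduced a martingale interpolation that adds samples while decreasing a population term, and Cheng \cite{Cheng} uses a deterministic path for this purpose. These are the closest arguments to ours. Compensating an update by shifting a resolvent is also the idea behind the barrier method \cite{BSS} and the method of characteristics \cite{vSW}. The equivalence of noise and zero-eigenvalue modes appears in \cite{CBP,Simon}. What we add, to our knowledge, is the use of one growth estimate for both $e_n$ and $H_n$ (Lemma~\ref{lem:step}), closed by the telescoping identity \eqref{eq:telescope}.

This step replaces the second-order analysis in earlier proofs. In \cite{CM}, the interpolation controls traces of one resolvent, from which bias and variance are recovered as derivatives. The two ridgeless regimes need separate theorems, and the target must satisfy a smoothness condition. Misiakiewicz and Saeed \cite{MS} remove that condition by proving deterministic equivalents for several higher-order functionals. Cheng \cite{Cheng}, and Stark and D\"ornemann \cite{SD}, approximate both single resolvents and products of two. Jacot et al.\ \cite{Jacot} treat Gaussian features at positive ridge through the complex Stieltjes transform and a mode-by-mode variance calculation. Hastie et al.\ \cite{Hastie} rely on an anisotropic local law.

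Those works also establish things that we do not. Our rate $P^{-1/4}$ is weaker than the rates in \cite{CM,MS,Cheng,SD}. Our error is measured relative to $E_g+\sigma^2$, as in \cite{Jacot,MS}, whereas \cite{CM} controls bias and variance separately. Four moments suffice in the proportional setting of \cite{SD}. Finally, the high-degree eigenfunctions of a non-polynomial kernel on the sphere violate \eqref{eq:M}. We cover such kernels within the Gaussian model, as \cite{CBP} does, while \cite{MS} treats their true eigenfunctions through a separate condition on the tail of the Gram matrix.

\section*{Methods}

We write $X\lesssim Y$ or $X=O(Y)$ when $|X|\le CY$, with $C$ as in the theorem. Bounds in $L^q$ are asserted for every fixed $q\ge2$. We use Burkholder's inequality \cite{Burkholder} in the following form: martingale differences $d_n$ satisfy
\begin{equation}\label{eq:burk}
\Big\|\sum_nd_n\Big\|_q\le C_q\Big(\sum_n\|d_n\|_q^2\Big)^{1/2},\qquad q\ge2 .
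\end{equation}
Until the last subsection, $\lambda>0$ and there are finitely many modes.

\subsection*{Interpolation}

Dividing $\lambda$ and all eigenvalues by $\kappa$ changes none of $f^*,\gamma,\ell_\rho,\Rb$, so we take $\kappa=1$. Regard the noise as one more mode, with eigenvalue $0$ and coefficient $\sigma$. Let $\Lambda=\mathrm{diag}(\eta_\rho)$ and $a=(a_\rho)$. The labels are then $y^\mu=a\cdot z_\mu$, where the $z_\mu$ are independent copies of $z$. We may assume $a\neq0$. For $0\le n\le P$, define
\[
W_n=(P-n)I+\frac1\lambda\sum_{\mu\le n}z_\mu z_\mu^\top,\qquad
X_n=(I+\Lambda W_n)^{-1},\qquad e_n=X_na,\qquad H_n=X_n\Lambda ,
\]
and put $g_n=\|H_n\|_F^2$ and $\delta_n=\lambda+\Tr H_n-1$. The coefficient vector $a^*$ of $f^*$ solves the normal equation $a^*=\Lambda W_P(a-a^*)$, so $e_P=a-a^*$. Together with \eqref{eq:formula}, this gives
\begin{equation}\label{eq:ends}
|e_P|^2=R,\qquad |e_0|^2=(1-\gamma)\Rb,\qquad g_0=\gamma/P,\qquad\delta_0=0 .
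\end{equation}
Since $H_n=\Lambda^{1/2}(I+\Lambda^{1/2}W_n\Lambda^{1/2})^{-1}\Lambda^{1/2}$, the matrix $H_n$ is positive semidefinite, is supported on the modes with $\eta_\rho>0$, and satisfies
\begin{equation}\label{eq:op}
\|H_n\|<\frac1{P-n}\qquad(n<P).
\end{equation}

Write $H=H_n$ and $z=z_{n+1}$. Subtracting $I$ from $W_n$ multiplies $X_n$ on the left by $(I-H)^{-1}=I+J$, where $J=(I-H)^{-1}H$. Adding $zz^\top/\lambda$ and applying the Sherman--Morrison formula then gives
\begin{equation}\label{eq:update}
X_{n+1}=MX_n,\qquad M=(I-uJzz^\top)(I+J),\qquad u=\frac1s,\qquad s=\lambda+z^\top Jz .
\end{equation}
To avoid small denominators, we \emph{discard} the sample if $s<\frac12$, leaving it out of $W_{n+1},\dots,W_P$. This amounts to taking $u=\mathbf 1\{s\ge\frac12\}/s$, and \eqref{eq:op} remains true. In the next two subsections all symbols refer to this modified process. It agrees with the original one when no sample is discarded.

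\subsection*{Effect of one sample}

\begin{lemma}\label{lem:step}
Fix $H\succeq0$ supported on the modes with $\eta_\rho>0$, and put
\[
g=\|H\|_F^2,\qquad\delta=\lambda+\Tr H-1,\qquad b=\|H\|+g,\qquad\nu=P^\beta\sqrt g .
\]
Suppose $|\delta|\le\frac14$ and $\nu\le\frac12$. Let $Y$ be a fixed vector or matrix with $\|Y\|_F=1$, and set
\[
\xi=(1-g)\|MY\|_F^2-1,\qquad \delta'=\lambda+\Tr(MH)-1,\qquad\zeta=(1-g)\delta'-\delta .
\]
Then
\[
\av\xi\lesssim b(|\delta|+\nu),\quad\ \|\xi\|_q\lesssim b,\qquad
\av\zeta\lesssim g(\delta^2+\nu),\quad\ \|\zeta\|_q\lesssim g,\qquad
\Pr(s<\tfrac12)\lesssim\nu^q .
\]
\end{lemma}

\begin{proof}
We have $\|H\|\le\nu\le\frac12$ and $g\le b\le2\nu$. Hence $\|J\|\le2\|H\|$, and both $\Tr JH$ and $\Tr J^2$ equal $g+O(g\nu)$. By \eqref{eq:M} and Minkowski's inequality, $\big\||Bz|\big\|_q\le c_q\|B\|_F$ for every fixed matrix $B$.

\emph{The denominator.} Since $J-H=JH$, we have $s-1-\delta=\Tr JH+(z^\top Jz-\Tr J)$, so $\|s-1-\delta\|_q\lesssim\nu$. If $s<\frac12$, then $|s-1-\delta|>\frac14$, and Markov's inequality gives the last claim. Whether or not $s<\frac12$, we have $0\le u\le2$ and $|u-(1+\delta)^{-1}|\le6|s-1-\delta|$. Therefore
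\begin{equation}\label{eq:u}
\|u-(1-\delta)\|_q\lesssim\delta^2+\nu,\qquad\|u-1\|_q+\|u^2-1\|_q\lesssim|\delta|+\nu .
\end{equation}

\emph{The trace.} By \eqref{eq:update}, $\delta'-\delta=\Tr JH-u|Jz|^2$. This has $L^q$ norm $O(g)$. By \eqref{eq:u} and Cauchy--Schwarz, its mean is
\[
\Tr JH-(1-\delta)\Tr J^2+O\big(g(\delta^2+\nu)\big)=g\delta+O\big(g(\delta^2+\nu)\big).
\]
The claims about $\zeta=(1-g)(\delta'-\delta)-g\delta$ follow.

\emph{The squared length.} With $V=(I+J)Y$,
\[
\|MY\|_F^2=\|V\|_F^2-2u\,S_1+u^2S_2,\qquad S_1=(V^\top Jz)\cdot(V^\top z),\qquad S_2=|Jz|^2|V^\top z|^2 .
\]
H\"older's inequality gives $\|S_1\|_q\lesssim b$ and $\|S_2\|_q\lesssim g$. Also $\|V\|_F^2=1+O(b)$, so $\|\xi\|_q\lesssim b$. By \eqref{eq:u}, replacing $u$ by $1$ changes the mean of $\|MY\|_F^2$ by $O(b(|\delta|+\nu))$. Finally,
\begin{align*}
\|V\|_F^2&=1+2\Tr(Y^\top JY)+O(b^2),\\
\av{S_1}&=\Tr(V^\top JV)=\Tr(Y^\top JY)+O(b^2),\\
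\av{S_2}&=\|V\|_F^2\Tr J^2+O(P^\beta\|J^2\|_F)=g+O(b\nu).
\end{align*}
The last line uses \eqref{eq:M} with $A=J^2$, and $\|J^2\|_F\le\|J\|\|J\|_F$. The terms $\Tr(Y^\top JY)$ cancel, leaving $\av{\|MY\|_F^2}=1+g+O(b(|\delta|+\nu))$. Multiplying by $1-g$ completes the proof.
\end{proof}

\subsection*{Typical datasets: proof of part (a)}

Let $\tau=1-\gamma$ and $\pi_n=\prod_{k<n}(1-g_k)$. The three near-martingales are
\[
m_n^e=\pi_n\frac{|e_n|^2}{|e_0|^2},\qquad m_n^g=\pi_n\frac{g_n}{g_0},\qquad m_n^\delta=\pi_n\delta_n .
\]
They start at $1$, $1$ and $0$. In the notation of Lemma~\ref{lem:step}, their increments are $m^e_n\xi$ with $Y=e_n/|e_n|$, then $m_n^g\xi$ with $Y=H_n/\sqrt{g_n}$, and $\pi_n\zeta$. Since $\pi_{k}-\pi_{k+1}=\pi_kg_k=g_0m_k^g$, we have the exact identity
\begin{equation}\label{eq:telescope}
\pi_n=1-\frac\gamma P\sum_{k<n}m_k^g .
\end{equation}

Put $\theta=t\tau/8$ and $\theta'=c\theta/\log P$, where $c\in(0,1)$ is a small constant chosen below. We may assume $\omega/t\le c'$ for a second small constant $c'$, since otherwise (a) holds by enlarging $C$. Let $T$ be the first $n\le P$ at which one of the inequalities
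\begin{equation}\label{eq:stop}
|m_n^e-1|\le\theta,\qquad|m_n^g-1|\le\theta,\qquad|m_n^\delta|\le\tau\theta'/2
\end{equation}
fails. Set $T=\infty$ if there is no such $n$, and write $T_*=\min(T,P)$.

Suppose that $T=\infty$ and no sample is discarded. Then \eqref{eq:telescope} gives $|\pi_P/\tau-1|\le t/8$, and \eqref{eq:ends} gives
\[
R/\Rb=m_P^e\,\tau/\pi_P\in[1-t,1+t].
\]
It remains to show that stopping and discarding are both unlikely.

\emph{Bounds before stopping.} For $n\le T_*$, \eqref{eq:telescope} gives $\pi_n\ge\frac78(1-\gamma n/P)\ge\tau/2$. So for $n<T_*$,
\[
|\delta_n|\le\theta',\qquad\pi_ng_n\le\frac2P,\qquad g_n\le\frac2{P-\gamma n}\le\frac2{\max(P\tau,P-n)} .
\]
Put $\bar\nu=P^\beta(P\tau)^{-1/2}$, and note that $\bar\nu\log P\le\tau\omega$. Using \eqref{eq:op}, the parameters of Lemma~\ref{lem:step} satisfy
\[
\nu_n\lesssim\min\Big(\bar\nu,\frac{P^\beta}{\sqrt{P-n}}\Big),\qquad
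b_n\lesssim\min\Big(\frac1{\sqrt{P\tau}},\frac1{P-n}\Big).
\]
For small $c'$, the lemma therefore applies at every step $n<T_*$, conditionally on $z_1,\dots,z_n$. Summing over these steps gives the deterministic bounds
\[
\sum b_n\lesssim\log P,\qquad\sum b_n^2\lesssim(P\tau)^{-1/2},\qquad\frac1P\sum\nu_n\lesssim P^{\beta-1/2}.
\]

\emph{Stopping.} Split each difference $m_{T_*}-m_0$ into its drift, which is the sum of the conditional means of the increments, and a martingale. Lemma~\ref{lem:step} and \eqref{eq:burk} bound these up to constants as follows:
\[
\begin{array}{c|c|c|c}
&\text{drift, almost surely}&\text{martingale, in }L^q&\text{threshold in \eqref{eq:stop}}\\\hline
m^e,\ m^g&(\theta'+\bar\nu)\log P&(P\tau)^{-1/4}&t\tau/8\\
m^\delta&\theta'^2+P^{\beta-1/2}&P^{-1/2}&ct\tau^2/(16\log P)
\end{array}
\]
In each row, the drift divided by the threshold is $O(c+\omega/(ct))$, with a constant independent of $c$ and $c'$. The martingale norm divided by the threshold is $O(\omega/(ct))$. Choose $c$, and then $c'$, so that each drift is at most half of its threshold. If $T\le P$, one of the three martingales must exceed the other half at time $T_*$. Markov's inequality gives $\Pr(T\le P)\lesssim(\omega/t)^q$.

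\emph{Discarding.} By Lemma~\ref{lem:step}, the probability of discarding at some step $n<T_*$ is $O(P\bar\nu^{q'})$ for every fixed $q'$. Since $\omega\le1$, we have $\tau^2\ge P^{\beta-1/2}$, and hence $\bar\nu\le P^{-\frac34(\frac12-\beta)}$. For large $q'$, this probability is $O(P^{-q/4})=O(\omega^q)$. This proves (a). \qed

\subsection*{Dataset averages: proof of part (b)}

The tail in (a) decays faster than any power of $\omega$, so any polynomial moment bound suffices to pass to expectations.

\begin{lemma}\label{lem:crude}
Under the hypotheses of \textup{(b)}, $\|R\|_2\lesssim P^C\Rb$.
\end{lemma}

\begin{proof}
Here no samples are discarded. Let $Z$ have rows $z_\mu^\top$, and put $F=Z\Lambda^{1/2}$ and $Q=(\lambda I+FF^\top)^{-1}$. Let $\Theta$ be the least number such that
\[
|\Lambda^{1/2}w|^2\le\Theta\big(|w|^2+|Fw|^2\big)\quad\text{for all }w .
\]
Since $\lambda\le\kappa=1$, we have $\|H_P\|\le\Theta$. Taking $w=F^\top Qv$ shows that $\|\Lambda Z^\top Q\|^2\le\Theta(\|Q\|+1)$. Now $a=(I+P\Lambda)e_0$ and $X_P=I-\Lambda Z^\top QZ$, so
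\[
\sqrt R=|X_Pe_0+PH_Pe_0|\le(1+P\Theta)|e_0|+\sqrt{\Theta(\|Q\|+1)}\;|Ze_0| .
\]
Moreover $\big\||Ze_0|\big\|_{12}\lesssim\sqrt P|e_0|$ and $|e_0|^2\le\Rb$. If $\eta_1\le P^r\lambda$, the bounds $\Theta\le\eta_1$ and $\|Q\|\le1/\lambda$ finish the proof.

In the Gaussian model, H\"older's inequality reduces the claim to polynomial bounds on $\|Q\|$ and $\Theta$ in $L^6$. Order the eigenvalues decreasingly, and append independent Gaussian modes with $\eta_\rho=a_\rho=0$ so that there are more than $P$ modes. The equation for $\kappa$ reads $P=P\lambda+\sum_\rho\ell_\rho$. Hence
\[
\Delta:=P\lambda+\sum_{\rho>P}\ell_\rho=\sum_{\rho\le P}(1-\ell_\rho),\qquad
P\tau=P\lambda+\sum_\rho\ell_\rho(1-\ell_\rho)\le2\Delta .
\]
Since $\omega\le1$, we have $P\tau\ge P^{7/8}\ge100$, so $\Delta\ge50$.

\emph{Bound on $Q$.} By the Schur complement formula, $1/Q_{\mu\mu}=\lambda+z_\mu^\top Gz_\mu$, where $G\succeq0$ is independent of $z_\mu$ and $\Lambda-G$ has rank at most $P-1$. Delete the row and column of the constant mode, if there is one. By interlacing, the $j$th eigenvalue of what remains of $G$ is at least $\eta_{P+j}$. A nonzero mean only decreases the Laplace transform of a nonnegative Gaussian quadratic form, so for $x>0$,
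\[
\av{e^{-xP/Q_{\mu\mu}}}\le e^{-xP\lambda}\prod_{\rho>P}(1+2xP\eta_\rho)^{-1/2}\le(1+2x)^{-\Delta/2}.
\]
The last step uses $e^{2x}\ge1+2x$ and $1+2xP\eta_\rho\ge1+2x\ell_\rho\ge(1+2x)^{\ell_\rho}$. Integrating against $x^5\,dx$ gives $\|Q_{\mu\mu}\|_6\lesssim P$. Thus $\|Q\|\le\Tr Q$ has $L^6$ norm $O(P^2)$.

\emph{Bound on $\Theta$.} Let $k=P-20$. From $50\le\Delta\le P(1-\ell_{k+1})+20$, we get $\eta_\rho=\ell_\rho/(P(1-\ell_\rho))\le\ell_\rho$ for $\rho>k$. These eigenvalues are therefore at most $1$, and their sum is at most $P$. Let subscripts $1$ and $2$ denote the first $k$ modes and the remaining ones. The matrix $Z_1$ has full column rank almost surely, so $\Lambda_1^{1/2}w_1=Z_1^+(Fw-F_2w_2)$, where $Z_1^+$ is the pseudoinverse. It follows that
\[
\Theta\le1+\|Z_1^+\|_F^2\big(1+\|F_2\|_F^2\big).
\]
The two factors are independent, and the second has $L^6$ norm $O(P^2)$. The first is the sum, over the columns of $Z_1$, of the inverse squared distance to the span of the other columns. This squared distance has law $\chi^2_{21}$ for a Gaussian column. For a constant column, rotation invariance gives the law of $PU/(U+U')$, with independent $U\sim\chi^2_{21}$ and $U'\sim\chi^2_{P-21}$. In both cases the reciprocal is $O(1)$ in $L^6$. Hence $\|\Theta\|_6\lesssim P^3$.
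\end{proof}

Combining (a), Lemma~\ref{lem:crude} and Cauchy--Schwarz, we obtain
\[
\av{|R/\Rb-1|}\lesssim\int_0^1\min\big(1,(\omega/t)^2\big)\,dt+P^C\omega^{q/2}\lesssim\omega ,
\]
where we take $q$ large and use $\omega\le P^{-1/r}$. This proves the estimate for $E_g$.

For the mean estimator, return to the setting of Lemma~\ref{lem:step}. For a unit vector $Y$,
\[
\av{MY}-Y=-J^2Y-J\av{(u-1)(V\cdot z)\,z}.
\]
By Bessel's inequality and \eqref{eq:u}, this has length $O(b(|\delta|+\nu))$. Run the proof of (a) with $t=\sqrt\omega$. We may assume $\sqrt\omega\le c'$, since otherwise $P$ is bounded and Lemma~\ref{lem:crude} suffices. For $n\le T_*$ we have $|e_n|^2\le2m_n^e\Rb$. Summing conditional means as before gives
\[
\big|\av{e_{T_*}}-e_0\big|\lesssim(\theta'+\bar\nu)(\log P)\sqrt{\Rb}\lesssim\sqrt{\omega\Rb},\qquad\av{|e_{T_*}|^2}\lesssim\Rb .
\]
The vector $e_{T_*}$ equals $a-a^*$ outside an event of probability $O(\omega^{q/2})$. Cauchy--Schwarz and Lemma~\ref{lem:crude}, with $q$ large, now give $|\av{a^*}-(a-e_0)|\lesssim\sqrt{\omega\Rb}$. The coordinates of $a-e_0$ are $\ell_\rho a_\rho$, which proves (b). \qed

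\subsection*{Infinitely many modes and zero ridge}

None of the constants above depends on $\lambda$ or on the number of modes, so both restrictions can be removed by taking limits.

First fix $\lambda>0$ and truncate the kernel and the target to their first $N$ modes, keeping the noise. This preserves \eqref{eq:M}. As $N\to\infty$, the truncated vectors $\Lambda^{1/2}z_\mu$ converge almost surely in norm, and the labels converge in $L^2$. Hence $a^*=\Lambda^{1/2}F^\top Q\,(y^\mu)_\mu$ and $R$ converge in probability. The right side of $1=\lambda/\kappa+\sum_\rho\eta_\rho/(\kappa+P\eta_\rho)$ is strictly decreasing in $\kappa$, and its truncations converge uniformly on $\kappa\ge\lambda$. So $\kappa$ converges, and $\gamma$, $\Rb$ and $\sum_\rho\ell_\rho a_\rho\phi_\rho$ converge by dominated convergence.

Next let $\lambda\downarrow0$. For every dataset, $f^*$ converges to the least-squares solution of minimum norm. The quantities $\kappa$, $\ell_\rho$ and $\gamma$ converge monotonically, and $\Rb$ converges because the limiting $\gamma$ is less than $1$.

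In both limits $\omega$ converges. If the hypotheses of (b) hold in the limit, they eventually hold along the approximation with $2r$ in place of $r$. Fatou's lemma, along an almost surely convergent subsequence, transfers (a) and the bound on $\av{|R-\Rb|}$. Finally, $\av R$ stays bounded along the approximation, so the estimators are uniformly integrable and $\av{f^*}$ converges as well. This completes the proof of the theorem. \qed

\end{document}
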